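# ORDER-PRESERVING ALLOCATION OF JOBS TO MANY MACHINES IS STRONGLY NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence of $n$ jobs with known processing times is to be divided among $m$ identical machines so as to minimize mean flow time. Each machine must serve its jobs in order of arrival. Mehta, Chandrasekaran and Emmons solved the case $m=2$ by dynamic programming in 1974. We prove that the problem is strongly NP-hard when $m$ is part of the input, and W[1]-hard when $m$ is the parameter. The natural extension of their algorithm runs in time $n^{O(m)}$, and also in time $2^{O(\sqrt n)}$. Assuming the Exponential Time Hypothesis, both exponents are best possible up to a constant factor.

## INTRODUCTION

When jobs may be resequenced freely, mean flow time on identical machines is minimized by serving the shortest job first [4]. People in a queue will accept being directed to a particular server, but not being overtaken there by a later arrival. This led Mehta, Chandrasekaran and Emmons [9] to require that each machine preserve the order of arrival. They treated two machines and gave an algorithm with a quadratic bound. We ask how hard their problem is for any number of machines.

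Let jobs $1,\dots,n$ be numbered in order of arrival. All are present at time zero, and job $j$ has processing time $t_j$. An *allocation* assigns each job to one of $m\le n$ identical machines. Each machine serves its jobs in increasing order of index, without idling. The *allocation problem* is to minimize the total flow time $F$.

The closest later work is that of Bosman, Frascaria, Olver, Sitters and Stougie [2], who allow job weights and give a constant-factor approximation. The weighted problem inherits strong NP-hardness from its counterpart without an order constraint. Our problem inherits nothing, since its counterpart is easy. The same authors give a quasi-polynomial approximation scheme for weighted jobs of unit length. That case is equivalent to ours: reverse the order and exchange weights with processing times.

Ravindran Vijayalakshmi, Schröder and Tamir [10] study models that allow unrelated machines or a different order on each machine, and find APX-hard cases. In view of the scheme of [2], our case cannot be APX-hard unless NP has quasi-polynomial algorithms. To our knowledge, it was not known whether it is NP-hard.

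The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$.

**THEOREM 1:** The following hold for the allocation problem with $m$ part of the input, even if the processing times are positive integers of magnitude $O(n^5)$.

1° It is NP-hard, and W[1]-hard with parameter $m$.

2° Under ETH, it cannot be solved in time $f(m)\,n^{o(m)}$ for any computable $f$.

3° Under ETH, it cannot be solved in time $2^{o(\sqrt n)}$.

4° Under ETH, for each fixed rational $\theta$ with $0<\theta<1/2$, the instances with $m\le n^\theta$ cannot be solved in time $n^{o(n^\theta)}$.

By the equivalence just noted, the same is true for the unit-length problem of [2]. The algorithm of the next section matches each of 2°–4°.

## THE ALGORITHM

The recursion of [9] extends routinely to $m$ machines. We include it only for comparison with Theorem 1.

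Let $f_j(\lambda)$ be the least total flow time of the last $j$ jobs, taken alone, when they form queues of lengths $\lambda_1\ge\dots\ge\lambda_m\ge0$. Then $f_0(0)=0$ and

$$f_j(\lambda)=\min_{i:\lambda_i>0}\{\lambda_i\,t_{n-j+1}+f_{j-1}(\lambda^{(i)})\},$$

where $\lambda^{(i)}$ is obtained by reducing $\lambda_i$ by one and sorting.

The states are partitions of integers not exceeding $n$. There are at most $(n+1)^m$ of them, and at most $(n+1)e^{\pi\sqrt{2n/3}}$ by the classical bound on the partition function [1, chap. 14]. The running time is therefore both $n^{O(m)}$ and $2^{O(\sqrt n)}$.

## THE REDUCTION

Write $[\nu]=\{0,\dots,\nu-1\}$, where $\nu\ge2$. A *$(k,\nu)$-system* consists of nonempty relations $C_{qs}\subseteq[\nu]^2$ for $1\le q,s\le k$. A *solution* is a choice of $a_1,\dots,a_k,b_1,\dots,b_k\in[\nu]$ with $(a_q,b_s)\in C_{qs}$ for all $q,s$.

**THEOREM 2:** There is an absolute constant $c_0$ with the following property. From a $(k,\nu)$-system one can compute, in time polynomial in $k$ and $\nu$, a threshold and an allocation problem with

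$$m=4k+8,\qquad n=c_0\,m^2\nu^{12},$$

and positive integer processing times $O(n^5)$. The minimum of $F$ is below the threshold if and only if the system has a solution.

**PROOF OF THEOREM 1:** We use the following facts. Finding a $k$-clique in a graph with $v$ vertices is NP-hard and W[1]-hard [5]. Under ETH it cannot be done in time $f(k)v^{o(k)}$ [3]. Under ETH, 3-colorability cannot be decided in time $2^{o(v)}$ [6]. If either construction below produces an empty relation, the answer is "no" at once.

For the clique problem take $\nu=v$. Let $C_{qq}$ be equality, and let $C_{qs}$ be adjacency for $q\ne s$. Theorem 2 gives 1° and 2°.

For coloring, split the vertices into $k$ sets of at most $h$ vertices, and take $\nu=3^h$. Let $a_q$ and $b_q$ encode colorings of the $q$th set. Let $C_{qs}$ require that no edge between sets $q$ and $s$ be monochromatic, and also that $a_q=b_q$ if $q=s$. With $h=1$ and $k=v$ we have $n=O(v^2)$, which gives 3°.

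For 4°, let $h(k)$ be the least positive $h$ for which $n\ge m^{1/\theta}$. Then $h(k)=\Theta(\log k)$ and $n^\theta=\Theta(k)$. Take the least $k$ with $k\,h(k)\ge v$. Then $n^\theta\log n=\Theta(v)$, and 4° follows. Q.E.D.

The rest of the paper proves Theorem 2. Long runs of equal jobs will keep the queue lengths staggered, so that each remaining job has only two sensible machines. The way a group of such jobs divides between its two machines records a number. Copies of $a_q$ travel along row $q$ of a grid, copies of $b_s$ travel along column $s$, and $C_{qs}$ is tested where they cross.

The grid layout follows the grid tiling reductions of Marx [8]. Crossing two flows by giving them different scales is a device used in [7]. Our task is to produce such a grid from a single list of processing times. To obtain 3° and 4°, the number of jobs per crossing must not depend on $k$.

Put

$$m=4k+8,\quad L=3m,\quad R=\nu^2,\quad D=40R^2,\quad N=ADR^4,\quad n=mLN,$$

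where $A$ is a sufficiently large absolute integer constant. Until $A$ is fixed, constants implied by $O(\cdot)$ do not depend on $k$, $\nu$ or $A$. Note that $N>10^4R$. We first use rational processing times, and make them positive integers at the end.

### Blocks and items

Every job $j$ has a *level* $\ell_j\in\{0,\dots,L-1\}$. There are two kinds of jobs.

*Items* come in *groups* of $2R$ consecutive jobs. Each group belongs to a *slot* $(i,\ell)$ with $1\le i<m$, and its items have level $\ell$. A slot will contain at most two groups.

The other jobs form *blocks* $B(i,\ell)$, for $1\le i\le m$ and $0\le\ell<L$. Block $B(i,\ell)$ consists of consecutive jobs of level $\ell$. Its size is $N$, less $R$ for each group in the slots $(i-1,\ell)$ and $(i,\ell)$. Thus every level has exactly $mN$ jobs.

*Sweep* $\sigma$ consists of the blocks with $\ell-i=\sigma$, in decreasing order of level. It has $m$ blocks if $-1\le\sigma<2m$, and is then called *complete*. *Phase* $\sigma$ consists of the groups in slots with $\ell-i=\sigma$. The order of arrival is

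$$\dots,\ \text{sweep }\sigma-1,\ \text{phase }\sigma,\ \text{sweep }\sigma,\ \text{phase }\sigma+1,\ \dots$$

The pair of blocks $B(i,\ell-1)$, $B(i,\ell)$ is called the *junction* $J(i,\ell)$. Its blocks lie in the sweeps on either side of phase $\ell-i$, and we call it a junction of that phase.

### Gates

There is a *gate* $(q,s)$ for $0\le q,s\le k+1$, except at the four corners. Its *base* is

$$i=3q-s+k+2,\qquad \ell=3(q+s+k+2).$$

Put $\sigma_s=\ell-i=4s+2k+4$. A *full* gate, one with $1\le q,s\le k$, has eight groups:

| groups | slot | phase |
|---|---|---|
| $y,\ c$ | $(i,\ell)$ | $\sigma_s$ |
| $z,\ z'$ | $(i+1,\ell+1)$ | $\sigma_s$ |
| $c',\ x'$ | $(i+2,\ell+2)$ | $\sigma_s$ |
| $y'$ | $(i+2,\ell)$ | $\sigma_s-2$ |
| $x$ | $(i,\ell+2)$ | $\sigma_s+2$ |

The other gates are *border* gates and keep only two of these groups. Gate $(0,s)$ keeps $c',x'$; gate $(k+1,s)$ keeps $y,c$; gate $(q,0)$ keeps $c,x$; and gate $(q,k+1)$ keeps $y',c'$.

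In phase $\sigma_s$ the gates appear in increasing order of $q$, each with its groups in the order $y,z,c,c',z',x'$. There is one exception: $y$ of gate $(q+1,s)$ is moved just ahead of $x'$ of gate $(q,s)$. In the other nonempty phases, all groups $y'$ precede all groups $x$.

Call $(g,h)$ a *couple* if, for some $i$ and $\ell$, group $g$ is in slot $(i,\ell)$, group $h$ is in slot $(i-1,\ell-1)$, and $g$ arrives before $h$. The order just given produces exactly these couples:

- the *internal* couples $(z,c)$ and $(c',z')$ of each full gate;
- the *wires* formed by $y$ of $(q+1,s)$ with $x'$ of $(q,s)$, and by $y'$ of $(q,s+1)$ with $x$ of $(q,s)$.

The group $c$ or $c'$ of a border gate is uncoupled. Every other group $g$ has exactly one partner $\bar g$.

A gate with base $(i,\ell)$ has the sixteen junctions $J(i+\alpha,\ell+\beta)$, $0\le\alpha,\beta\le3$. Those with $\beta\in\{1,2\}$ are *inner*, and the rest are *outer*. Their phases lie between $2k+1$ and $6k+11$, so the adjoining sweeps are complete.

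Base levels are multiples of 3, and gates with the same base level have values of $i$ that differ by multiples of 4. This has two consequences.

**(G1)** The slots $(i+\alpha,\ell+\beta)$ with $-1\le\alpha\le3$ and $0\le\beta\le2$ contain no group of another gate.

**(G2)** An inner junction belongs to one gate, and an outer junction to at most two.

### Patterns

Given $(a,b)\in[\nu]^2$, assign numbers to the groups of gate $(q,s)$ as follows. Put

$$y=(-1)^qb,\quad x'=-(-1)^qb,\quad y'=(-1)^s\nu a,\quad x=-(-1)^s\nu a,$$

replacing the number of any missing group by 0. Then put $c=-y-x$ and $c'=-y'-x'$. In a full gate also put $z=c$ and $z'=c'$.

The result is a *pattern* of the gate, provided that $(a,b)\in C_{qs}$ if the gate is full. All numbers in a pattern are less than $R$ in absolute value, and

$$y+c+x=z+z'=y'+c'+x'=0. \tag{1}$$

The *key* group of a full gate is $c$. The key group of a border gate is its coupled group. The number of the key group determines the pattern. For a full gate this is because $c=(-1)^s\nu a-(-1)^qb$.

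### Processing times

Let $\omega_\ell=D$ if $3$ divides $\ell$, and $\omega_\ell=2$ otherwise. Block jobs of level $\ell$ have processing time $\tau_\ell=2(\omega_1+\dots+\omega_\ell)$.

Give a couple $(g,h)$ the weight $\omega=\omega_\ell$, where $\ell$ is the level of $g$. This is 2 for internal couples and $D$ for wires. For integers $v$ with $|v|\le R$, put

$$\psi_g(v)=\omega[(R+v)^2-2R^2],\qquad \psi_h(v)=\omega[(R-v)^2-2R^2].$$

Expansion gives

$$\psi_g(v)+\psi_h(v')+2\omega(R-v)(R+v')=\omega(v-v')^2. \tag{2}$$

For a coupled group $g$, let $\chi_g(v)=0$ if some pattern assigns $v$ to $g$, and $\chi_g(v)=1$ otherwise. Define

$$\varphi_g(v)=\begin{cases}\psi_g(v)+\chi_g(v)-8v^2&\text{if $g$ is a group $x$ or $y'$,}\\ \psi_g(v)+\chi_g(v)&\text{for other coupled groups,}\\ 0&\text{for uncoupled groups.}\end{cases}$$

If $j$ is the $p$th item of $g$, put

$$\eta_j=\varphi_g(p-R)-\varphi_g(p-R-1),\qquad t_j=\tau_{\ell_j}-\frac{\eta_j+\xi_j}{N}.$$

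We have $|\psi_g|,|\varphi_g|=O(DR^2)$ and $|\eta_j|=O(DR)$. In a coupled group the second differences of $\varphi_g$ are at least 2, so the integers $\eta_j$ are strictly increasing in $p$.

The numbers $\xi_j$ are small corrections, to be chosen in Lemma 4. They vanish outside the key groups. For a gate $\gamma$, write $\xi_{(p)}$ for the correction of the $p$th item of its key group, and put $\kappa_\gamma=N^{-1}\sum_p p\,\xi_{(p)}$.

## THE COST OF AN ALLOCATION

Until the last step we consider only *balanced* allocations, in which each machine receives $LN$ jobs.

Let $r_j$ be the position of job $j$, counted from the front of its queue. Positions $\ell N+1,\dots,(\ell+1)N$ form *band* $\ell$. Let $d_j$ be the distance from $r_j$ to band $\ell_j$.

For $1\le\ell<L$, say that $j$ is *on the wrong side of* $\ell$ if either $\ell_j\ge\ell$ and $r_j\le\ell N$, or $\ell_j<\ell$ and $r_j>\ell N$. Put

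$$\rho_j=\sum_\ell\omega_\ell\,|2r_j-2\ell N-1|,$$

where the sum is over all such $\ell$. Clearly $\rho_j\ge d_j$. For each gate $\gamma$ put

$$\pi_\gamma=\sum_{\text{items }j\text{ of }\gamma}(\eta_j+\xi_j)\frac{r_j-\ell_jN}{N}+\sum_{\text{groups }g\text{ of }\gamma}\varphi_g(-R)-\kappa_\gamma .$$

**LEMMA 1:** There is a constant $F_0$ such that every balanced allocation satisfies

$$F=F_0+\sum_j\rho_j+\sum_\gamma\pi_\gamma .$$

**PROOF:** The time $t_j$ enters the flow times of $LN+1-r_j$ jobs. Hence $F$ equals $-\sum t_jr_j$ up to a constant. The deviations of the $t_j$ from the $\tau_{\ell_j}$ contribute $\sum\pi_\gamma$, up to a constant. What remains is

$$-\sum_j\tau_{\ell_j}r_j=-\sum_{\ell\ge1}\omega_\ell\sum_{j:\ell_j\ge\ell}2r_j .$$

Fix $\ell$ and put $o_j=2r_j-2\ell N-1$. The sum of $o_j$ over the jobs with $r_j>\ell N$ is a constant. Subtracting the sum of $o_j$ over the jobs with $\ell_j\ge\ell$ leaves the sum of $|o_j|$ over the jobs on the wrong side of $\ell$. Multiply by $\omega_\ell$ and sum over $\ell$. Q.E.D.

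The following terms refer to a given balanced allocation.

- An item is *up* if $r_j>\ell_jN+N/2$, and *down* otherwise. A group $g$ with $R+v_g$ up items has *value* $v_g$. We write $V(i,\ell)$ for the sum of the values in slot $(i,\ell)$.
- A job is *far* if $d_j>N/8$.
- A block is *intact* if it lies entirely on one machine, and that machine has no other job of the same sweep. It is *sound* if it is intact and has no far job.
- A junction is *regular* if its two blocks are sound and on the same machine, and no item between them on that machine is far. These items are said to be *at* the junction.

A sound block of level $\ell$ fills at least $N-4R$ consecutive positions, say $p_0+1,\dots,p_1$. Since none of its jobs is far,

$$|p_0-\ell N|\le N/4,\qquad |p_1-(\ell+1)N|\le N/4. \tag{3}$$

Let $J=J(i,\ell)$ be regular. Define its *offset* $w=w(i,\ell)$ by

$$\ell N+w=(\text{last position of }B(i,\ell-1))+(\text{number of up items at }J).$$

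An *inversion* at $J$ is a pair consisting of a down item and a later up item, both at $J$. Put

$$e(J)=\omega_\ell\,\big(w^2+2\cdot\text{number of inversions at }J\big).$$

**LEMMA 2:** Let $J=J(i,\ell)$ be regular.

1° Each item $j$ at $J$ is an up item of slot $(i-1,\ell-1)$ or a down item of slot $(i,\ell)$. Its position is $\ell N+\delta_j$, where

$$\delta_j=w+\#\{\text{down items at $J$ not later than }j\}-\#\{\text{up items at $J$ later than }j\}. \tag{4}$$

2° The terms with index $\ell$ in the $\rho_j$, summed over the two blocks of $J$ and the items at $J$, add up to $e(J)$.

3° If $J(i,\ell+1)$ is also regular, and all items of the slots $(i-1,\ell)$ and $(i,\ell)$ are at regular junctions, then

$$w(i,\ell+1)=w(i,\ell)+V(i-1,\ell)-V(i,\ell). \tag{5}$$

**PROOF:** 1°: By (3), $|r_j-\ell N|\le N/4$. As $j$ is not far, it either has level $\ell-1$ and is up, or has level $\ell$ and is down. It belongs to phase $\ell-i$, which determines its slot. Counting the jobs ahead of it gives (4).

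2°: These jobs fill consecutive positions, including $\ell N$ and $\ell N+1$. If there is no inversion, those of level $\ell-1$ come first and end at position $\ell N+w$. The sum is then $\omega_\ell(1+3+\dots+(2|w|-1))=\omega_\ell w^2$. Moving a job of level $\ell$ ahead of an adjacent job of level $\ell-1$ creates one inversion and adds $2\omega_\ell$.

3°: The quantity $N+w(i,\ell+1)-w(i,\ell)$ counts the down items of slot $(i,\ell)$, the jobs of $B(i,\ell)$, and the up items of slot $(i-1,\ell)$. By the choice of block sizes, their number is $N-V(i,\ell)+V(i-1,\ell)$. Q.E.D.

Call a job *stray* if it is far or belongs to a block that is not sound. Let $Y$ be the sum of $d_j$ over the stray jobs. No job in 2° is stray, and different junctions use different terms of $\sum\rho_j$. Therefore

$$\sum_j\rho_j\ \ge\ Y+\sum_{J\text{ regular}}e(J). \tag{6}$$

## THE NUMBER OF IRREGULAR GATES

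A gate is *regular* if its sixteen junctions are regular, and every item of its groups and of their partners is at a regular junction.

Since $N$ does not grow with $k$, the cost of one misplaced job cannot outweigh possible savings over the whole grid. We show instead that the cost of misplacements grows in proportion to the number of gates they disturb.

**LEMMA 3:** In a balanced allocation, the number of irregular gates is $O(RY/N)$.

**PROOF:** STEP 1. We show that complete sweeps contain $O(Y/N)$ unsound blocks in all. There are at most $8Y/N$ far jobs, so it is enough to count the blocks that are not intact.

Fix a complete sweep. Call a machine *pure* if it has jobs from exactly one block of the sweep, and *mixed* if it has jobs from at least two.

Suppose a mixed machine has $u$ jobs of the sweep, from $b\ge2$ blocks. They fill consecutive positions. The level of the first exceeds that of the last by at least $b-1$. Hence

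$$d_{\rm first}+d_{\rm last}\ge u+(b-2)N. \tag{7}$$

Both of these jobs are stray. Let $H$ be the sum of the left side of (7) over the mixed machines.

Let $b_0$ be the number of blocks with no job on a pure machine. All their jobs are on mixed machines, so (7) gives $b_0\le H/(N-4R)\le2H/N$.

For each of the other $m-b_0$ blocks, select one pure machine holding some of its jobs. Exactly $b_0$ machines are left unselected. Every block that is not intact has a job on an unselected machine. By (7), the unselected machines meet at most $2b_0+H/N\le5H/N$ blocks. The numbers $H$ for the different sweeps add up to at most $Y$, which completes this step.

STEP 2. Fix a phase $\sigma$ between two complete sweeps. Among any $8R+1$ of its items that are consecutive on one machine, at least one is far. Indeed, their positions are within $N/8$ of at most two bands, and the phase has at most $4R$ items of each level.

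Call a machine *good* if it has a sound block in each of the two sweeps and no far item of the phase. At most $8R$ items separate its two blocks. By (3), their levels are therefore consecutive, so the blocks form a junction, and this junction is regular. Different good machines give different junctions.

Let $b_\sigma$ be the number of unsound blocks in the two sweeps plus the number of far items in the phase. At most $b_\sigma$ machines are not good. Hence at most $b_\sigma$ of the $m$ junctions of the phase are irregular.

A machine with $f$ far items of the phase has at most $f+8R(f+1)$ items of the phase. So only $O(Rb_\sigma)$ items of the phase fail to be at regular junctions.

By Step 1 and the bound on far jobs, $\sum b_\sigma=O(Y/N)$. Each junction and each item enters the definition of regularity of at most two gates. The lemma follows. Q.E.D.

## THE COST OF A REGULAR GATE

For any gate $\gamma$ put

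$$T_\gamma=\tfrac12\sum_g\big[\psi_{\bar g}(v_{\bar g})-\psi_g(v_g)\big],$$

where $g$ runs over the groups of $\gamma$ that belong to wires. These terms share the cost of each wire equally between its two gates, and $\sum_\gamma T_\gamma=0$. For a regular gate put

$$\Psi_\gamma=\sum_{J\text{ inner}}e(J)+\tfrac12\sum_{J\text{ outer}}e(J)+\pi_\gamma+T_\gamma .$$

A regular gate is *perfect* if:

- its outer offsets are zero;
- the values of its groups form a pattern;
- the two groups of each of its wires have equal values; and
- in each of its coupled groups, the up items precede the down items.

**LEMMA 4:** For sufficiently large $A$, one can compute rational corrections $\xi_j=O(1/(AR))$ in polynomial time so that the following holds in every balanced allocation. A perfect gate has $\Psi_\gamma=0$, and any other regular gate has $\Psi_\gamma\ge1/2$.

**PROOF:** Let $\gamma$ be regular, with base $(i,\ell)$. We denote the value of a group by the name of the group, and give missing groups the value 0.

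STEP 1. We separate $\Psi_\gamma$ into an integer and an error term. By Lemma 2, $r_j-\ell_jN$ equals $N+\delta_j$ for an up item and $\delta_j$ for a down item. Hence $\pi_\gamma=\sum_g\varphi_g(v_g)+Z+\varepsilon$, where

$$Z=\sum_g\Big[\sum_{j\in g\text{ up}}\eta_j-\varphi_g(v_g)+\varphi_g(-R)\Big],$$

$$\varepsilon=\frac1N\sum_j\eta_j\delta_j+\frac1N\sum_j\xi_j(r_j-\ell_jN)-\kappa_\gamma .$$

The first $R+v_g$ of the numbers $\eta_j$ in $g$ add up to $\varphi_g(v_g)-\varphi_g(-R)$. So $Z$ is a nonnegative integer. It is zero exactly when the up items come first in every coupled group.

Inversions arise only from couples. By (G1), the couples that produce inversions at junctions of $\gamma$ are its internal couples, at inner junctions, and its wires, at outer junctions. A couple $(g,h)$ produces $(R-v_g)(R+v_h)$ inversions. Applying (2) to each couple, we obtain

$$\Psi_\gamma=M+\varepsilon,\qquad M=\tfrac D2\Lambda+S+Z,$$

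where

$$\Lambda=\sum_{\rm outer}w^2+\sum_{\text{wires }(g,h)}(v_g-v_h)^2,$$

$$S=2\sum_{\rm inner}w^2-8x^2-8y'^2+2\sum_{\text{internal }(g,h)}(v_g-v_h)^2+\sum_{g\text{ coupled}}\chi_g(v_g).$$

STEP 2. We show that the integer $M$ satisfies $M\ge\Lambda$, and that $M=0$ exactly when $\gamma$ is perfect.

If $\Lambda\ge1$, the gate is not perfect, and $M\ge20R^2\Lambda-16R^2\ge\Lambda$.

Suppose $\Lambda=0$. Sum (5) over the levels $\ell,\ell+1,\ell+2$, with first index $i$, $i+1$ and $i+2$ in turn. By (G1) this gives (1). Then (5) gives, for $\beta=1,2$,

$$\big(w(i+\alpha,\ell+\beta)\big)_{\alpha=0,\dots,3}=(x,\,-x,\,-y',\,y'). \tag{8}$$

The first three terms of $S$ therefore cancel. So $S\ge0$, and $S=0$ if the values form a pattern.

Conversely, let $S=0$. For a border gate, the vanishing of $\chi$ and (1) show that the values form a pattern. For a full gate we have $z=c$ and $z'=c'$, so $c'=-c$ by (1). Since $\chi_c$ vanishes, $c=(-1)^s\nu a-(-1)^qb$ for some $(a,b)\in C_{qs}$. Thus

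$$y+x=(-1)^qb-(-1)^s\nu a=-(x'+y').$$

The vanishing of the other $\chi_g$ shows that $x$ and $y'$ are multiples of $\nu$, and that $(-1)^qy$ and $-(-1)^qx'$ lie in $[\nu]$. Reducing modulo $\nu$ gives $y=-x'=(-1)^qb$. Then $y'=-x=(-1)^s\nu a$, so the values form the pattern of $(a,b)$.

Together with the description of $Z$, this proves the assertion of Step 2.

STEP 3. We choose the corrections so that $\varepsilon=0$ for perfect gates. Exact cancellation is needed, since small errors could otherwise accumulate over the $k^2$ gates.

Suppose $\gamma$ is perfect with pattern $P$, and let $j$ be an item of one of its coupled groups. The counts in (4) involve only the slot of $j$ and the partner of its group. They depend only on the values of these groups and on the place of $j$ in its own group. The offset is zero or is given by (8).

Thus (4) defines a number $\delta_j(P)$ that can be computed from $P$ alone, and $|\delta_j(P)|\le5R$. Put

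$$E(P)=\frac1N\sum_j\eta_j\delta_j(P)=O(DR^3/N)=O(1/(AR)),$$

where the sum is over the coupled groups of $\gamma$. The other items have $\eta_j=0$.

The key group has $u(P)$ up items, where $0<u(P)<2R$. Different patterns give different numbers $u(P)$. The $p$th item of the key group is in position $r^++p$ for $p\le u(P)$, and in position $r^-+p$ otherwise, for certain $r^+$ and $r^-$. Their difference $\Delta(P)=r^+-r^-$ is determined by the $\delta_j(P)$, and $|\Delta(P)-N|\le12R$.

Define $\Xi$ on $\{0,\dots,2R\}$ by

$$\Xi(u(P))=-\frac{N\,E(P)}{\Delta(P)}\quad\text{for each pattern }P,$$

and by $\Xi=0$ elsewhere. Put $\xi_{(p)}=\Xi(p)-\Xi(p-1)$. These corrections are $O(1/(AR))$, and they add up to zero. For a perfect gate with pattern $P$ we get

$$\frac1N\sum_j\xi_j(r_j-\ell_jN)=\frac{\Xi(u(P))\,\Delta(P)}{N}+\kappa_\gamma=-E(P)+\kappa_\gamma .$$

Hence $\varepsilon=0$ and $\Psi_\gamma=0$.

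STEP 4. Let $\gamma$ be regular but not perfect. Its outer offsets are at most $\Lambda$ in absolute value. By (4) and (5), $|\delta_j|\le\Lambda+O(R)$ for all its items. Also $|r_j-\ell_jN|\le2N$ and $\kappa_\gamma=O(1/A)$. Therefore

$$|\varepsilon|\le O(DR^2)\frac{\Lambda+R}{N}+O(1/A)=O\Big(\frac{1+\Lambda}{A}\Big).$$

For sufficiently large $A$ this is at most $(1+\Lambda)/4$. By Step 2, $M\ge\max(1,\Lambda)$. So $|\varepsilon|\le M/2$ and $\Psi_\gamma\ge1/2$. Q.E.D.

## PROOF OF THEOREM 2

STEP 1. *If the system has a solution, some balanced allocation has $F=F_0$.*

Put $a_0=a_{k+1}=b_0=b_{k+1}=0$, and give gate $(q,s)$ the pattern of $(a_q,b_s)$. Assign $B(i,\ell)$ to machine $i$. If a group in slot $(i,\ell)$ has the number $v$ in its pattern, assign its first $R+v$ items to machine $i+1$ and the rest to machine $i$.

Machine $i$ then receives $N+V(i-1,\ell)-V(i,\ell)$ jobs of level $\ell$, where $V$ is computed from the patterns. By (1), it receives exactly $3N$ jobs from each triple of levels $3r,3r+1,3r+2$. Hence the allocation is balanced, and every job is within $5R$ of its band.

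It follows that all blocks are sound, all junctions are regular, and each group has the value prescribed by its pattern. The offset $w(i,\ell)$ is the number of jobs of level below $\ell$ on machine $i$, less $\ell N$. It vanishes except possibly at inner junctions. The two groups of each wire have equal values, so every gate is perfect.

A job on machine $i$ that is on the wrong side of $\ell$ belongs to a block of $J(i,\ell)$ or is at that junction. So $\sum\rho_j=\sum_Je(J)$. Moreover, $e(J)=0$ except at inner junctions and at the junctions of wires. Each of the latter is outer for two gates. Lemmas 1 and 4 now give $F-F_0=\sum\Psi_\gamma=0$.

STEP 2. *If some balanced allocation has $F<F_0+1/2$, the system has a solution.*

By Lemma 1, (6), (G2) and $\sum T_\gamma=0$,

$$F-F_0\ \ge\ Y+\sum_{\gamma\text{ regular}}\Psi_\gamma+\sum_{\gamma\text{ irregular}}(\pi_\gamma+T_\gamma).$$

Since $|r_j-\ell_jN|\le N+d_j$, every gate satisfies

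$$|\pi_\gamma+T_\gamma|\le O(DR^2)+O(DR/N)\sum_{\text{far items }j\text{ of }\gamma}d_j .$$

By Lemma 3, the sum over the irregular gates has absolute value $O(DR^3Y/N)=O(Y/A)$. Fix $A$ so large that this is at most $Y/2$ and that Lemma 4 holds. Then

$$F-F_0\ \ge\ \frac Y2+\sum_{\gamma\text{ regular}}\Psi_\gamma .$$

If $F<F_0+1/2$, the integer $Y$ must be zero. Then every gate is regular by Lemma 3, and perfect by Lemma 4.

Each full gate $(q,s)$ thus carries the pattern of a pair $(a_{qs},b_{qs})\in C_{qs}$. The wire between full gates $(q,s)$ and $(q+1,s)$ gives $b_{qs}=b_{q+1,s}$. The wire between full gates $(q,s)$ and $(q,s+1)$ gives $a_{qs}=a_{q,s+1}$. So $a_{qs}$ depends only on $q$, and $b_{qs}$ only on $s$. These numbers form a solution.

STEP 3. *The processing times can be made positive integers.*

Put $t'_j=\lfloor8n^2t_j\rfloor$, and let $F'$ be the corresponding objective. Every allocation satisfies $|F'-8n^2F|<n^2$. By Steps 1 and 2, the minimum of $F'$ over balanced allocations is below $8n^2F_0+2n^2$ exactly when the system has a solution.

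Let $T=1+\max|t'_j|$. Since $|t_j|=O(DL)=O(n)$, we have $T=O(n^3)$. Take $t'_j+3n^2T$ as the final processing times. They are positive integers of magnitude $O(n^5)$.

If machine $i$ has $n_i$ jobs, this change adds $3n^2T\sum_i n_i(n_i+1)/2$ to $F'$. The addition is the same for all balanced allocations, and is larger by at least $3n^2T$ for every other allocation. Since $|F'|<n^2T$, every optimal allocation is balanced. The required threshold is therefore

$$8n^2F_0+2n^2+\tfrac32\,n^3T\,(LN+1).$$

The constant $F_0$ is found by evaluating Lemma 1 on any one balanced allocation. The whole construction takes polynomial time, and $n=mLN=120A\,m^2\nu^{12}$. Q.E.D.

## EXAMPLE

Take $\nu=2$, so that $R=4$. Consider a full gate with $q$ and $s$ even, whose relation forbids only the pair $(0,0)$. Suppose that $\Lambda=Z=0$, and that the values are given by the pattern formulas for a pair $(a,b)$:

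$$y=-x'=b,\qquad y'=-x=2a,\qquad c=z=-c'=-z'=2a-b.$$

By (2), the wires contribute nothing to $M$. The remaining terms are as follows.

| $(a,b)$ | $c$ | inner offsets | inner inversions | internal $\psi$ | $-8x^2-8y'^2$ | $\sum\chi$ | $M$ |
|---|---|---|---|---|---|---|---|
| $(0,1)$ | $-1$ | 0 | 120 | $-120$ | 0 | 0 | 0 |
| $(0,0)$ | 0 | 0 | 128 | $-128$ | 0 | 4 | 4 |
| $(1,1)$ | 1 | 64 | 120 | $-120$ | $-64$ | 0 | 0 |
| $(1,0)$ | 2 | 64 | 96 | $-96$ | $-64$ | 0 | 0 |

Thus the gate accepts $c=-1$, $1$ and $2$ at equal cost, and rejects the intermediate value $c=0$. Each $\varphi_g$ is convex, so no group could do this alone. The effect comes from the inversions, that is, from the rule that a short job may not overtake a longer one that arrived before it.
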